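# Tractable Context-Specific Independence Beyond Clustering and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) is usually exploited by clustering, conditioning or compilation, all of which build an answer from sums and products of network parameters. We show that these methods can miss an exponential part of what CSI offers. First, we give networks with tree-structured CPTs and at most four parents per node in which exact inference takes polynomial time for all parameter values, provided that only a bounded number of non-root nodes are observed. With $N$ variables, every sum-product circuit for a single marginal of these networks has size $2^{\Omega(\sqrt N)}$. We then allow arbitrary lists of local CSI statements in place of trees. Here the evidence can be unrestricted, and the lower bound becomes $2^{\Omega(N)}$ on a singly connected network. Both bounds are unconditional, and hold for circuits that are accurate only up to a factor independent of the parameters. Finally, we show that such lists of statements reproduce the weighted model counting problem of any CNF formula. Consequently, there are CSI structures for which exact inference is #P-hard, although approximate inference and most probable explanations are tractable for all parameters and all evidence.

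## 1 Introduction

The qualitative part of a Bayesian network (BN) tells us how to compute with its numbers. When this part is only a graph, its computational value is well understood. Inference is efficient when the treewidth is small, and under standard complexity assumptions no other property of the graph can take the place of treewidth [5, 18].

Boutilier, Friedman, Goldszmidt and Koller [3] enriched the qualitative part with *context-specific independence* (CSI): a parent may become irrelevant to a node once other parents take particular values. They proposed two ways to profit from this, a network transformation for clustering algorithms and a conditional form of cutset conditioning. Later work added contextual variable elimination [22], search with caching [1], and compilation through weighted model counting [7]. These methods differ in how they organize the computation, but all of them add and multiply nonnegative quantities. We ask whether this approach can capture all the tractability that CSI provides, and show that it cannot.

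The reason can be seen in the conditional probability table (CPT) of Figure 1. Node $H_i$ consults $H_{i-1}$ only if three other parents have even parity.

```
                test X, X', X''
               /               \
     4 odd patterns         4 even patterns
           |                       |
     one leaf each           test H_{i-1}
                                   |
                            two leaves each
```

Figure 1: A CPT-tree for $H_i$, with twelve unrelated parameters.

None of the twelve parameters needs to be zero. However, the *difference* that $H_{i-1}$ makes to $H_i$ is exactly zero on the odd patterns. An algorithm that works with differences therefore sees a hard parity constraint, and suitable systems of hard constraints can be summed by determinants. An algorithm that only adds and multiplies the parameters has no access to this structure.

We prove three results. Throughout, $N$ is the number of variables, and the algorithms work for every choice of parameters.

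1. **Trees** (Theorem 3.3). There are bounded-degree networks with CPT-trees in which exact inference takes polynomial time, for evidence on any roots and on a bounded number of other nodes. Sum-product circuits for one marginal need size $2^{\Omega(\sqrt N)}$.
2. **Arbitrary local statements** (Theorem 4.1). There are singly connected networks, specified by polynomially many local CSI statements, in which exact inference takes polynomial time for all evidence. Sum-product circuits need size $2^{\Omega(N)}$, which matches enumeration of all states up to the constant in the exponent.
3. **Weighted model counting** (Theorem 4.4). For every CNF formula there is a network, specified by local CSI statements, whose inference problem is equivalent to weighted model counting on that formula. The equivalence holds for exact computation, approximation and maximization. These tasks therefore do not share a single criterion of tractability.

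The power of subtraction has a long history. Valiant [25] proved that it gives exponential savings for planar perfect matchings, and Jerrum and Snir [15] did so for spanning trees. We use their lower bound method, together with the classical formulas of Kasteleyn [17], Fisher [11] and Tutte [23]. Our contribution is to show that independence statements alone can force the structure these formulas need, with all remaining parameters free.

Section 2 defines CSI structures and sum-product circuits, and states the lower bound method. Section 3 treats CPT-trees. Section 4 treats arbitrary local statements. Section 5 discusses related work and the case that remains open.

## 2 CSI Structures and Sum-Product Circuits

All variables take values in $\{0,1\}$. A *context* is an assignment to some of the variables. A *row* of a CPT is an assignment to all parents of the node.

**Definition 2.1:** A *local statement* for a node consists of a context $c$ on some of its parents and a set $\mathbf Y$ of other parents. It is read "$\mathbf Y$ is vacuous in context $c$," and it *links* any two rows that extend $c$ and differ only on $\mathbf Y$. A *CSI structure* is a directed acyclic graph with a list of local statements for each node. The *row classes* of a node are the equivalence classes generated by the links. A *parameterization* gives each row class a distribution over the values of the node.

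These are the vacuous-arc statements of [3]; the edge labels of [21] are statements of the same kind. The parameterizations are exactly the choices of CPTs that satisfy the statements. A CPT-tree is the special case with one statement per leaf, saying that the parents not tested on the way to that leaf are vacuous. Its row classes are its leaves.

By *exact inference* we mean computing $P(e)$ from a rational parameterization and a context $e$, the evidence. Conditional probabilities are ratios of two such numbers. In every structure below, the row classes are explicit and polynomial in number.

**Definition 2.2:** A *sum-product circuit* is an acyclic circuit of binary $+$ and $\times$ gates. Its inputs are nonnegative constants and the parameters $P(X=0\mid C)$ and $P(X=1\mid C)$, for nodes $X$ and row classes $C$. Its *size* is the number of gates, including inputs. It *approximates* $P(e)$ if there is a finite $K$ such that its output lies between $P(e)/K$ and $K\cdot P(e)$ for every strictly positive parameterization.

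By continuity, the same bounds then hold when parameters are zero. The factor $K$ may depend arbitrarily on the structure. The circuit may be designed for one query, and it may exploit the fact that distributions sum to one.

The methods mentioned in the introduction produce such circuits when they are run in division-free form and their choices depend only on the structure and the evidence (see [7, 9]). The size of the circuit is then a lower bound on their running time, however well the orderings and cutsets are chosen.

**Definition 2.3:** Let $\mathcal F\subseteq D_1\times\cdots\times D_n$, where the $D_i$ are finite. A *balanced rectangle* in $\mathcal F$ is a subset of $\mathcal F$ of the form $A\times B$, where $A\subseteq\prod_{i\in I}D_i$, $B\subseteq\prod_{i\notin I}D_i$, and $n/3\le |I|\le 2n/3$.

The next lemma is the lower-envelope and rectangle method of [15, 25], in a form that allows for normalization and approximation.

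**Lemma 2.4:** *Let $n\ge3$, let $\mathcal F$ be nonempty, and put $f(z)=\sum_{a\in\mathcal F}\prod_{i=1}^n z_{i,a_i}$. Suppose that the distribution at each row class of a structure can be set to a constant or to some $(1-z_{i,a},\,z_{i,a})$ so that, for all $z$ with coordinates in $[0,1/2]$, $P(e)$ equals $f(z)$ up to a factor bounded above and below by positive constants. If every balanced rectangle in $\mathcal F$ has at most $R$ elements, then every sum-product circuit approximating $P(e)$ has size at least $|\mathcal F|/R$.*

**Proof:** Make this substitution in the circuit, and then replace each input $1-z_{i,a}$ by $1$. The circuit computes a polynomial with nonnegative coefficients and some finite degree $D$. The replacement therefore changes its value by a factor of at most $2^D$. We obtain a circuit for a polynomial $g$ that is within a constant factor of $f$ when all coordinates lie in $[0,1/2]$.

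Let $\mu$ be a monomial of $g$. Set its variables to $1/2$ and all others to $0$. Then $g>0$, so $f>0$, and $\mu$ contains all the variables of some monomial of $f$. Hence $\deg\mu\ge n$, with equality only if $\mu$ is a monomial of $f$.

Conversely, let $\nu$ be a monomial of $f$. Set its variables to $t$ and all others to $0$, so that $f=t^n$. Letting $t\to0$ shows that $g$ has a monomial of degree at most $n$ in these variables, which must be $\nu$. Thus $g$ has least degree $n$, and its monomials of that degree are exactly those of $f$.

For a gate $v$ computing a nonzero polynomial, let $A_v$ be the set of its monomials of least degree $d_v$. Let $B_v$ be the set of monomials $\kappa$ of degree $n-d_v$ such that $\mu\kappa$ is a monomial of $g$ for every monomial $\mu$ at $v$. Every product from $A_v$ and $B_v$ is a monomial of $f$, so it has exactly one variable for each index $i$. If $B_v$ is nonempty, all members of $A_v$ therefore use the same $d_v$ indices, and the products form a rectangle in $\mathcal F$.

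Now start at the output with a monomial $\nu$ of $f$ and walk toward the inputs. At a sum, move to an argument that contains the current monomial. At a product, split the current monomial into monomials of the two arguments, and follow one of largest degree. The degree at most halves at each step. So we reach a gate $v$ with a monomial $\mu$ of degree between $n/3$ and $2n/3$.

Write $\nu=\mu\kappa$. Since nothing cancels, $\mu'\kappa$ is a monomial of $g$ for every monomial $\mu'$ at $v$. As $g$ has least degree $n$, it follows that $\mu\in A_v$ and $\kappa\in B_v$. Hence $\mathcal F$ is covered by balanced rectangles, at most one per gate. ∎

The proof uses the circuit only on the substituted parameterizations. So the bounds below also apply to methods that are told which of those parameters are zero.

## 3 Tree-Structured CPTs

### 3.1 Cascades

The network transformation of [3] turns CSI into deterministic relationships. Our first construction goes in the opposite direction, expressing hard constraints by CSI.

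**Definition 3.1:** Let $R_1,\dots,R_n$ be constraints on a set $\mathbf X$ of root variables, each given by a decision tree. Their *cascade* has one more root $H_0$ and nodes $H_1,\dots,H_n$. The CPT-tree of $H_i$ first evaluates $R_i$. It stops where $R_i$ fails, and tests $H_{i-1}$ where $R_i$ holds.

For a parameterization of the cascade, put

$$\alpha_i(x)=P(H_i=1\mid x,H_{i-1}=0),\qquad \beta_i(x)=P(H_i=1\mid x,H_{i-1}=1)-\alpha_i(x).$$

Both functions depend only on the variables tested for $R_i$. The function $\beta_i$ may be negative, and it vanishes wherever $R_i$ fails.

**Proposition 3.2:** *For $0\le a<b\le n$, the transition probabilities of the chain $H_0,\dots,H_n$ given $x$ satisfy*

$$P(H_b=1\mid x,H_a=h)=\sum_{t=a+1}^{b}\alpha_t(x)\prod_{i=t+1}^{b}\beta_i(x)\;+\;h\prod_{i=a+1}^{b}\beta_i(x).\tag{1}$$

**Proof:** The numbers $p_i=P(H_i=1\mid x,H_a=h)$ satisfy $p_a=h$ and $p_i=\alpha_i+\beta_ip_{i-1}$. Unrolling this recurrence gives (1). ∎

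We apply the construction to parity constraints on a triangulated grid. Take an $L\times L$ array of square cells, with $L\ge2$ and rows numbered from the bottom. In odd rows, cut each cell from its top left to its bottom right corner, and list the cells from left to right. In even rows, use the mirror image. Within each cell, list the lower triangle before the upper one.

This orders the $n=2L^2$ triangles as $\Delta_1,\dots,\Delta_n$, so that $\Delta_i$ and $\Delta_{i+1}$ share an edge $g_i$. Let $g_n$ be the top edge of $\Delta_n$, which lies on the outer boundary. Then $\Delta_i$ contains $g_i$, and contains no $g_j$ with $j>i$.

Introduce a root $X_s$ for each of the $m=3L^2+2L$ edges $s$. Let $R_i$ say that the three variables of $\Delta_i$ have even sum. Call the resulting cascade $\mathcal G_L$. Its CPT-trees are those of Figure 1. It has $N=5L^2+2L+1$ nodes, each with at most four parents and two children.

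**Theorem 3.3:**

*(a) For every parameterization of $\mathcal G_L$, and all evidence $e$ that mentions any roots and at most $k$ of $H_1,\dots,H_n$, the value $P(e)$ can be computed exactly in time $N^{O(k)}$ times a polynomial in the input length.*

*(b) Every sum-product circuit approximating $P(H_n=1)$ in $\mathcal G_L$ has size at least $2^{L/\sqrt3}$.*

In particular, the posterior marginal of every node, given $H_n$ and any roots, can be computed in polynomial time.

### 3.2 The Algorithm

We use Kasteleyn's theorem [17]: for a planar graph with rational edge weights of either sign, the sum over perfect matchings of the product of their weights can be computed in polynomial time.

Call a function of the three variables of a triangle *even* if it vanishes on all odd patterns, and *odd* if it vanishes on all even patterns.

**Lemma 3.4:** *If each $f_i$ is an even or odd rational-valued function on $\Delta_i$, then $\sum_x\prod_if_i(x)$ can be computed in polynomial time.*

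**Proof:** Choose the values on $g_1,\dots,g_n$ in turn to get an assignment $x^0$ that has the parity required by each $f_i$. Replacing $x$ by $x+x^0$ modulo 2, we may assume that all $f_i$ are even.

Add a vertex in the outer face and join it to every boundary vertex. Give each new triangle the indicator function of even parity. An assignment that is even on all old triangles is even on the boundary cycle, so it has exactly two extensions that are even on all new triangles. The sum is thus doubled, and now every edge lies in two triangles.

We apply Fisher's construction [11]. Suppose first that $f_\Delta(000)\ne0$ for every triangle $\Delta$. Create a vertex $(\Delta,s)$ for each triangle $\Delta$ and each of its edges $s$.

- If $\Delta$ and $\Delta'$ share $s$, join $(\Delta,s)$ to $(\Delta',s)$ with weight $1$.
- Join $(\Delta,s)$ to $(\Delta,s')$ with weight $f_\Delta(a)/f_\Delta(000)$, where $a$ is the pattern with ones exactly at $s$ and $s'$.

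This graph is planar, since it is the dual graph with each vertex replaced by a 3-cycle. Given a perfect matching, put $x_s=0$ if it uses the edge of the first kind belonging to $s$, and $x_s=1$ otherwise. Each 3-cycle contributes either no edge or one edge. So this is a bijection between perfect matchings and assignments that are even on every triangle. The required sum is $\frac12\prod_\Delta f_\Delta(000)$ times the matching sum.

In general, add a number $y$ to every $f_\Delta(000)$. The sum becomes a polynomial in $y$ whose degree is at most the number of triangles. Evaluate it at enough integers where no $f_\Delta(000)+y$ vanishes, and interpolate to $y=0$. ∎

**Lemma 3.5:** *Give each edge $s$ rational weights $w_s(0),w_s(1)$. Suppose each $f_i$ is marked as even, as blank (identically $1$), or as free (arbitrary). Let $r$ be the number of free functions plus the number of maximal runs of consecutive blank functions. Then*

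$$\sum_x\prod_sw_s(x_s)\prod_if_i(x)$$

*can be computed in time $2^r$ times a polynomial in the input length.*

**Proof:** Consider a maximal blank run $f_a,\dots,f_b$. The edges $g_a,\dots,g_{b-1}$ lie only in triangles of this run. Summing over them contributes the factor $\prod_{i=a}^{b-1}(w_{g_i}(0)+w_{g_i}(1))$.

For fixed values on all other edges, exactly one assignment to $g_a,\dots,g_{b-1}$ makes $\Delta_a,\dots,\Delta_{b-1}$ even. So the total is unchanged if, for $a\le i<b$, we replace both weights of $g_i$ by their sum and replace $f_i$ by the indicator of even parity. Do this for every run, and mark each $f_b$ as free.

There are now $r$ free functions, and all others are even. Split each free function into an even part and an odd part, and expand into $2^r$ sums. In each sum, absorb every $w_s$ into the function of one triangle containing $s$, and apply Lemma 3.4. ∎

**Proof of Theorem 3.3(a):** By summing over its two values, we may assume that $H_0$ is observed. Let $w_s(x_s)$ be the prior probability of $x_s$ if this value agrees with $e$, and $0$ otherwise.

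Given $x$ and $H_0$, the probability of the observed values of $H_1,\dots,H_n$ is a product of at most $k$ transition probabilities, taken over disjoint intervals $(a,b]$. Each is either the expression (1) or $1$ minus that expression. Each is therefore a signed sum of at most $n+2$ terms.

On its interval, a term consists of a run of blank functions, then at most one free function $\alpha_t$, then a run of even functions $\beta_i$. Either run may be empty. All functions after the last observed node are blank.

Expanding the product gives at most $(n+2)^k$ sums of the form in Lemma 3.5, each with $r\le2k+1$. ∎

### 3.3 The Lower Bound

**Proof of Theorem 3.3(b):** Make the $X_s$ uniform and set $H_0=1$. For each even pattern $a$ on $\Delta_i$, put $P(H_i=1\mid a,H_{i-1}=1)=z_{i,a}$. At all other leaves, give $H_i=1$ probability zero.

Let $\mathcal C$ be the vector space of assignments that are even on every triangle. We identify an assignment with its tuple of patterns on $\Delta_1,\dots,\Delta_n$. Then

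$$P(H_n=1)=2^{-m}\sum_{x\in\mathcal C}\prod_iz_{i,\,x|\Delta_i}.$$

By Lemma 2.4, it suffices to show that a nonempty balanced rectangle $A\times B$ in $\mathcal C$ has at most $2^{-L/\sqrt3}|\mathcal C|$ elements.

Color the triangles according to the two sides of the rectangle. Call an edge *split* if it lies between triangles of different colors. Every member of $A$ must agree with every member of $B$ on a split edge. The value of that edge is therefore constant on the rectangle.

Call a row or column of the grid *mixed* if it contains both colors. We claim that at least $L/\sqrt3$ rows or at least $L/\sqrt3$ columns are mixed. This is clear if all rows or all columns are mixed. Otherwise some row and some column are monochromatic. They meet, so they have the same color. The other color has at least $n/3$ triangles, and so occurs in at least $L^2/3$ cells. These cells meet at least $L/\sqrt3$ rows or at least $L/\sqrt3$ columns. Each such row or column crosses the monochromatic column or row, and is therefore mixed.

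Suppose that at least $L/\sqrt3$ rows are mixed. The triangles of a row form a sequence in which neighbors share a vertical or diagonal edge. A mixed row thus has a split edge joining its bottom line to its top line. Choose one in each mixed row. Each chosen edge is the only one that crosses its row, so these edges form a forest $F$. For columns, the same argument applies with horizontal and diagonal edges.

Every labeling $\sigma$ of the grid vertices by bits gives a member of $\mathcal C$, namely $x_{uv}=\sigma_u+\sigma_v$ modulo 2. Such assignments realize every pattern on a forest. Restriction to $F$ is therefore a linear map from $\mathcal C$ onto $\{0,1\}^F$. The rectangle lies in one fiber of this map, which has $2^{-|F|}|\mathcal C|$ elements. ∎

### 3.4 The Role of the Assumptions

The tractability of $\mathcal G_L$ depends both on its CSI and on the limit on the evidence.

**Proposition 3.6:** *On the graphs of the networks $\mathcal G_L$ with unrestricted CPTs, computing $P(H_n=1)$ is #P-hard. With the CPT-trees of $\mathcal G_L$, computing $P(H_1=\cdots=H_n=1)$ is #P-hard.*

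**Proof:** Counting all matchings of a planar graph of maximum degree three is #P-hard [27]. Such a graph can be drawn in polynomial time on an array of cells of polynomial size, with vertices in distinct cells and edges along internally disjoint paths [26].

Call a side of a cell *used* if a path crosses it. Require unused sides to have value $0$. In a cell inside a path, require the two used sides to agree. In a cell holding a vertex, allow at most one used side to have value $1$. The solutions correspond to the matchings.

A cell has at most three used sides, so one of its triangles has at most one. Let that triangle force its unused sides to $0$ and force the diagonal to copy its used side, or to be $0$ if it has none. The other triangle can then enforce the rest of the cell's requirement. This gives constraints $R'_i$ on the triangles whose solutions are in bijection with the matchings.

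Make the $X_s$ uniform. For the first claim, set $H_0=1$ and $H_i=H_{i-1}\wedge R'_i$. For the second, set $H_i=R'_i$, which the tree of Figure 1 permits. In both cases the probability is $2^{-m}$ times the number of matchings. ∎

## 4 Arbitrary Local Statements

The contexts at the leaves of a tree are disjoint. General local statements may overlap, and chains of links can then join rows that have little in common. This lets us remove the restriction on the evidence.

### 4.1 A Singly Connected Network

**Theorem 4.1:** *For infinitely many $N$ there is a CSI structure with $N-1$ roots, one common child $Y$, and polynomially many local statements, such that:*

*(a) $Y$ has exactly two row classes;*

*(b) exact inference takes polynomial time for all parameterizations and all evidence;*

*(c) every sum-product circuit approximating $P(Y=1)$ has size $2^{\Omega(N)}$.*

We first show that CSI can express invariance under arbitrary rewriting rules. A *rule* is a pair $(c,c')$ of assignments to the same set of variables. It allows $c$ to be replaced by $c'$, or $c'$ by $c$, inside a full assignment. A list of rules *presents* a Boolean function $\varphi$ if two assignments are connected by the rules exactly when they have the same value under $\varphi$.

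Suppose that the rules $(c_j,c'_j)$, for $0\le j<2^\ell$, present a nonconstant function $\varphi(\mathbf A)$. Rules may be repeated to reach a power of two. Introduce a variable $S$, and $\ell$ variables $\mathbf Q$ that encode an index $j$. Define

$$\psi(a,S=0,j)=\varphi(a),\qquad \psi(a,S=1,j)=\varphi(a[c_j]),$$

where $a[c_j]$ is $a$ overwritten by $c_j$.

**Lemma 4.2:** *Let $Y$ have parents $\mathbf A,S,\mathbf Q$ and the following local statements, for all $j$:*

1. *$\mathbf Q$ is vacuous in context $S=0$.*
2. *The variables of $c_j$ are vacuous in context $S=1,\ \mathbf Q=j$.*
3. *$S$ is vacuous in context $\mathbf Q=j,\ c_j$, and in context $\mathbf Q=j,\ c'_j$.*

*Then the row classes of $Y$ are the two level sets of $\psi$.*

**Proof:** Every link preserves $\psi$. For statement 3 with $c'_j$, this holds because the rule preserves $\varphi$. The other cases follow directly from the definition of $\psi$.

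For the converse, start from a row $(a,1,j)$. Statement 2 takes it to $(a[c_j],1,j)$, and statement 3 takes that to $(a[c_j],0,j)$. So every row is equivalent to one with $S=0$, where $\mathbf Q$ can be changed freely.

If $a$ extends $c'_j$, then $(a,0,j)$ is linked to $(a,1,j)$, and hence is equivalent to $(a[c_j],0,j)$. So every application of a rule can be carried out by links. Since the rules present $\varphi$, rows with equal values of $\psi$ are equivalent. ∎

We now choose $\varphi$. Fix a large constant $d$ for which there are arbitrarily large $d$-regular graphs $G=(V,E)$ whose Laplacian $\Lambda$ has second smallest eigenvalue at least $0.9d$. Ramanujan graphs of large degree have this property [19]. Let $n=|V|$, and add two vertices, a *hub* $h$ and a *sink* $\rho$. The allowed targets of a vertex are

$$T(v)=\{\text{neighbors of }v\}\cup\{h,\rho\}\quad(v\in V),\qquad T(h)=V\cup\{h,\rho\}.$$

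There is a variable $A_{ut}$ for each $u\ne\rho$ and $t\in T(u)$. It indicates a pointer from $u$ to $t$. We write $u\to t$ for the context in which $A_{ut}=1$ and all other variables of $u$ are $0$.

Let $\varphi=1$ if every $u\neq\rho$ has exactly one pointer, and following pointers always leads to $\rho$. Call a context *fatal* if it says that some $u\ne\rho$ has no pointer, that some $u$ has two given pointers, or that $A_{hh}=1$. We use the following polynomially many rules.

- **Shortcut.** For distinct $u,w\ne\rho$ and $t\in T(w)$, with $w,t\in T(u)$: in the presence of $w\to t$, exchange $u\to w$ and $u\to t$.
- **Relocation.** For $t,t'\in V\cup\{\rho\}$: if $A_{vh}=0$ for all $v\in V$, exchange $h\to t$ and $h\to t'$.
- **Failure.** In the presence of a fatal context, flip any one variable outside it.

**Lemma 4.3:** *These rules present $\varphi$.*

**Proof:** We first check that the rules preserve $\varphi$. This is immediate for failure. It holds for relocation because no path enters $h$.

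For a shortcut, we may assume that every vertex other than $\rho$ has exactly one pointer. Delete the pointer of $u$. Then $\varphi=1$ exactly when every path ends at $u$ or $\rho$, and the path from the former target of $u$ ends at $\rho$. Since $w\to t$, this condition is the same for the targets $w$ and $t$.

Next suppose that $\varphi=1$. If some vertex does not point to $\rho$, there is a path $u\to w\to\rho$, and a shortcut gives $u\to\rho$. Repeating this, we reach the assignment in which all vertices point to $\rho$.

All assignments with a fatal context are connected to one another. Indeed, a fatal context on the variables of $h$ lets us remove all pointers from a vertex of $V$. A fatal context on a vertex of $V$ lets us set $A_{hh}=1$. After that, all other variables can be flipped.

The remaining assignments have one pointer per vertex and contain a cycle. We connect them to a fatal assignment in three cases.

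1. *The hub lies on a cycle.* Shortcuts at $h$ shorten the cycle until $h\to h$.
2. *The path from $h$ enters a cycle that avoids $h$.* Apply shortcuts at $h$ until $h\to t$ with $t$ on the cycle. Let $b\in V$ be the predecessor of $t$ on the cycle. A reversed shortcut replaces $b\to t$ by $b\to h$. This gives case 1.
3. *The path from $h$ reaches $\rho$.* Apply shortcuts until $h\to\rho$, and then replace every $v\to h$ by $v\to\rho$. None of these vertices lies on a cycle, so the cycles survive. Relocate $h$ to point to a vertex of a cycle. This gives case 2. ∎

**Proof of Theorem 4.1:** Apply Lemma 4.2 to these rules, with $\mathbf A,S,\mathbf Q$ as roots. There are $\Theta(n)$ pointer variables and $O(\log n)$ others, so $N=\Theta(n)$. Part (a) follows from the two lemmas.

For (b), first give the values of each pointer variable arbitrary rational weights $w_{ut}(0),w_{ut}(1)$. The weight of an assignment is the product of the weights of its values. Put

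$$\omega(u,t)=w_{ut}(1)\prod_{t'\in T(u)\setminus\{t\}}w_{ut'}(0)$$

for $t\in T(u)$, and $\omega(u,t)=0$ otherwise. By the directed matrix-tree theorem [23], the total weight of the assignments with $\varphi=1$ is a determinant. The matrix is indexed by $V\cup\{h\}$, with diagonal entries $\sum_{t\ne u}\omega(u,t)$ and off-diagonal entries $-\omega(u,t)$.

Now weight the root values by their priors, with weight zero where they contradict $e$. Let $W$ be the total weight of all root assignments, which is a product of sums. Let $W_1$ be the weight of those with $\psi=1$.

To compute $W_1$, enumerate the polynomially many values of $(S,\mathbf Q)$ and evaluate one determinant for each. When a variable is overwritten, place the sum of its two weights on the written value, and zero on the other value. Finally,

$$P(e)=\lambda_0(W-W_1)+\lambda_1W_1.$$

Here $\lambda_b$ is the probability of the observed value of $Y$ in the class $\psi=b$, or $1$ if $Y$ is unobserved.

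For (c), set $Y=\psi$. Fix $S=0$, $\mathbf Q=0$, $h\to\rho$ and all $A_{vh}=0$ for $v\in V$. Give every remaining variable $A_{vt}$ probability $z_{v,t}$ of being $1$. Let $\mathcal F$ be the set of acyclic maps $p$ that send each $v\in V$ to a neighbor or to $\rho$. Then

$$P(Y=1)=\sum_{p\in\mathcal F}\ \prod_{v\in V}\Big(z_{v,p(v)}\prod_{t\in T(v)\setminus\{h,p(v)\}}(1-z_{v,t})\Big).$$

The factors $1-z_{v,t}$ lie in $[1/2,1]$, so Lemma 2.4 applies.

The remaining count follows the spanning tree arguments of [6, 15]. By the matrix-tree theorem,

$$|\mathcal F|=\det(\mathrm{Id}+\Lambda)\ge(1+0.9d)^{n-1}.$$

Consider a balanced rectangle with sides $I$ and $V\setminus I$. By the eigenvalue bound, at least $0.9d\,|I|(n-|I|)/n\ge0.2dn$ edges of $G$ join the two sides. For such an edge $uv$, the rectangle cannot contain both a map with $p(u)=v$ and a map with $p(v)=u$, because combining them would give a cycle.

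So at most $(d+1)n-0.2dn$ distinct pointers occur in the rectangle. By the inequality of arithmetic and geometric means, it contains at most $(1+0.8d)^n$ maps. The circuit therefore has size at least

$$\frac{(1+0.9d)^{n-1}}{(1+0.8d)^n}=2^{\Omega(N)}.\qquad∎$$

### 4.2 CSI and Weighted Model Counting

Given a CNF formula $\Phi$ and nonnegative rational weights on its literals, the weight of an assignment is the product of the weights of its literals. The *weighted model count* is the total weight of the satisfying assignments. It is standard to reduce BN inference to this problem [7]. The next theorem gives a converse that holds formula by formula.

**Theorem 4.4:** *From a CNF formula $\Phi$ one can construct, in polynomial time, a CSI structure $B_\Phi$ consisting of roots and two children, each child with two row classes. In each pair below, the two problems reduce to one another in polynomial time, with $\Phi$ and $B_\Phi$ held fixed.*

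*(a) Exact inference in $B_\Phi$, and the weighted model count of $\Phi$.*

*(b) Randomized approximation of these two quantities within a factor $1\pm\varepsilon$. These reductions are randomized, and also polynomial in $1/\varepsilon$.*

*(c) Finding a most probable explanation (MPE) in $B_\Phi$, and finding a maximum-weight model of $\Phi$, or reporting that the maximum is zero.*

*In every case the parameters, the evidence and the literal weights are arbitrary.*

The main point is the reduction from $B_\Phi$ to $\Phi$. Allowing all parameters and all evidence must not make the network harder than the formula.

**Proof:** We may assume that $\Phi$ has at least one clause, that its clauses are nonempty, and that every variable occurs. Introduce one root for each occurrence of a variable. Partition these roots into *blocks* in two ways.

- On side 1, a block contains the occurrences of one variable. Its constraint $R_b$ says that they are all equal.
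- On side 2, a block contains the occurrences in one clause. Its constraint $R_b$ is that clause.

Each $R_b$ is a union of a few *accepting contexts*: all zeros or all ones for an equality, and one true literal for a clause. Its complement is a union of a few *rejecting contexts*: two unequal occurrences, or all literals false.

Add a root $S_b$ for each block. For $i=1,2$, define

$$F_i=\bigwedge_{b\text{ on side }i}(S_b\vee R_b)\ \wedge\bigwedge_{b\text{ on the other side}}\neg S_b .$$

Then $F_1\wedge F_2$ holds exactly when all $S_b$ are $0$ and the occurrences encode a model of $\Phi$.

The complement of $F_i$ is a union of polynomially many *failure contexts*. These are $S_b=1$ for a block on the other side, and $S_b=0$ together with a rejecting context for a block on side $i$.

The child $Y_i$ has all roots as parents, and has the following statements.

1. For $b$ on side $i$, the occurrences in $b$ are vacuous in context $S_b=1$.
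2. For $b$ on side $i$, $S_b$ is vacuous in each accepting context of $b$.
3. In each failure context of $F_i$, all other parents are vacuous.

All links preserve $F_i$. From a row with $F_i=1$, statement 2 lets us set every $S_b$ on side $i$ to $1$. Statement 1 then lets us set all occurrences to $0$. These rows therefore form one class.

Now fix a block $b_0$ on the other side. From a row with $F_i=0$, statement 3 lets us set $S_{b_0}=1$, and it links all rows with $S_{b_0}=1$. So the two row classes of $Y_i$ are the level sets of $F_i$.

*Reducing the formula to the network.* If both literals of some variable have weight zero, the answer is zero. Otherwise, give one occurrence of each variable a prior proportional to its literal weights, and make the other occurrences uniform. Fix all $S_b=0$, set $Y_i=F_i$, and observe $Y_1=Y_2=1$. The probability of each explanation is then a known positive constant times the weight of the corresponding model. This gives one direction of (a), (b) and (c).

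*Reducing the network to the formula.* Weight the root values by their priors, with weight zero where they contradict $e$. Let $W_{ab}$ be the weight of the region $F_1=a,\ F_2=b$. Then

$$P(e)=\sum_{a,b\in\{0,1\}}\lambda_1(a)\lambda_2(b)W_{ab}.\tag{2}$$

Here $\lambda_i(a)$ is the probability of the observed value of $Y_i$ in class $a$, or $1$ if $Y_i$ is unobserved.

The term $W_{11}$ is a known factor times a weighted model count of $\Phi$. The weight of a literal is the product of the corresponding weights over all occurrences of its variable.

Each $F_i$ is a conjunction of conditions on disjoint sets of variables, and each condition has a decision tree of linear size. So for any context $c$, we can compute the weight of $F_i\wedge c$, sample from it in proportion to weight, and find its heaviest assignment, all in polynomial time. The same is true of the intersection of two contexts. Call all these sets *simple*.

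For (a), the numbers $W_{11}+W_{10}$, $W_{11}+W_{01}$ and $\sum_{a,b}W_{ab}$ are weights of simple sets. Given $W_{11}$, subtraction yields the other three terms of (2).

For (b), expand each $\neg F_i$ into its failure contexts. This writes each region other than $(1,1)$ as a union of polynomially many simple sets, say $t$ of them. We estimate its weight by the method of Karp, Luby and Madras [16]. If the sets all have weight zero, there is nothing to do. Otherwise, choose a set in proportion to its weight, sample an assignment from it, and accept if no earlier set contains that assignment.

The acceptance probability is the weight of the union divided by the sum of the weights of the sets, and it is at least $1/t$. Hence $O(t/\varepsilon^2)$ trials give relative error $\varepsilon$ with any fixed confidence. The coefficients in (2) are nonnegative, so relative approximations of the four weights give one of $P(e)$.

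For (c), redefine $\lambda_i(a)$ for an unobserved $Y_i$ as the larger of its two probabilities in class $a$. A maximum-weight model of $\Phi$ gives a heaviest assignment in region $(1,1)$. In each other region, take the best assignment over its simple sets. Multiply the four weights by $\lambda_1(a)\lambda_2(b)$ and choose the largest. ∎

**Corollary 4.5:** *There is a family of CSI structures on which exact inference is #P-hard, while for all parameters and evidence:*

- *an MPE can be found in polynomial time;*
- *$P(e)$ has a fully polynomial randomized approximation scheme.*

*The $n$-th structure has size polynomial in $n$, and every sum-product circuit approximating its $P(Y_1=1,Y_2=1)$ has size at least $2^{n/3}$.*

**Proof:** For $n\ge3$, let $\Phi$ say that an $n\times n$ array of bits is a permutation matrix. Its weighted model count is the permanent of the matrix with entries $w_{ij}(1)\prod_{j'\ne j}w_{ij'}(0)$. The permanent of a nonnegative matrix is #P-hard to compute [24] and has a fully polynomial randomized approximation scheme [14]. Finding a maximum-weight model is the assignment problem, with products in place of sums. The algorithmic claims now follow from Theorem 4.4.

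For the circuit bound, use the parameterization in the reduction from $\Phi$, with literal weights $1-z_{i,j}$ and $z_{i,j}$. Lemma 2.4 applies, with $\mathcal F$ the set of permutations. All members of a rectangle send the index set $I$ to the same set of columns. A rectangle therefore has at most $|I|!\,(n-|I|)!$ elements. When it is balanced, this is at most $2^{-n/3}\,n!$. ∎

**Corollary 4.6:** *There is a family of CSI structures, indexed by the products $M$ of two primes and constructible from $M$ in polynomial time, on which exact inference is polynomial-time equivalent to factoring $M$.*

**Proof:** Let $\Phi$ be the gate-by-gate encoding of a circuit that tests whether $ab=M$ and $1<a\le b$. It has exactly one model. The factors determine this model, and hence every weighted model count. Conversely, counts with weights in $\{0,1\}$ reveal the model one bit at a time. Apply Theorem 4.4(a). ∎

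## 5 Concluding Remarks

We have shown that qualitative knowledge of independence can make inference exponentially easier than any sum-product computation. A width parameter whose small values guarantee small sum-product circuits therefore cannot characterize tractability in the two settings studied here. For arbitrary local statements, Theorem 4.4 shows more: classifying the tractable structures would require classifying weighted model counting on every family of formulas. Unless #P problems have polynomial-time algorithms, the classification for exact inference must also differ from those for approximation and for MPE.

Several earlier results are related. Subtraction speeds up inference for noisy-or networks [13], and Pfaffians give exact inference for planar Ising models without external fields [11, 12]. Determinants separate tractable distributions from sum-product networks [20, 28]. These results rest on a particular functional form or on numerical constraints. Inclusion–exclusion also separates lifted from propositional inference for database queries [2], and a recent paper shows that negation can cause an exponential increase in the size of decomposable circuits [29]. Rectangle bounds for such circuits are developed in [4], and for parity constraints on graphs in [10]. Networks whose CPTs are given by logical definitions are studied in [8]. In our constructions, the only information about the CPTs is a list of vacuous arcs and their contexts.

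The networks were designed to establish separations, and we make no claim about how often they arise in applications. The lower bounds concern relative accuracy across parameter values, including extreme ones. They do not rule out small circuits for one fixed parameterization, or for additive approximation.

One natural case remains open. Theorem 3.3 uses CPT-trees but limits the evidence, and Proposition 3.6 shows that some limit is needed for that family. Theorem 4.1 allows all evidence but uses overlapping contexts. We do not know whether an exponential separation is possible when every CPT is a tree and every node may be observed.
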